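# Best-of-Both-Worlds Semi-Bandits with Near-Optimal Squared Path-Length Regret on Matroids and Short-Edge Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuchiya, Ito and Honda (2023) gave a combinatorial semi-bandit algorithm whose regret is variance-dependent and logarithmic for stochastic losses, and data-dependent for adversarial losses. We strengthen their theorem with a bound in terms of the squared path-length $V_{\mathcal A}$. This quantity is at most their path-length and at most four times their quadratic variation, and it can be smaller than both by a power of the horizon $T$. On every matroid with $d$ base-arms, our algorithm keeps all their guarantees up to constants and has leading regret term $O(\sqrt{dV_{\mathcal A}\log T})$ against oblivious adversaries. This is optimal up to the logarithm. A second variant, for oblivious environments, has leading term $\widetilde O(r^5\sqrt{dV_{\mathcal A}})$ on every action set, where $r$ is the largest Hamming length of an edge of the action polytope. It is therefore near-optimal also under a fixed number of knapsack or quota constraints with bounded integer coefficients, however large the actions are.

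## 1 INTRODUCTION

In a combinatorial semi-bandit, a learner repeatedly selects a subset of $d$ base-arms from a known family $\mathcal A\subset\{0,1\}^d$. In round $t\in[T]$, the environment fixes $\ell(t)\in[0,1]^d$. The learner plays $a(t)\in\mathcal A$, pays $\langle\ell(t),a(t)\rangle$, and sees the losses of the selected base-arms. Let $m=\max_{a\in\mathcal A}\|a\|_1$, and let $a^*$ minimize the expected cumulative loss. The regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\langle\ell(t),a(t)-a^*\rangle\Big].$$

A best-of-both-worlds (BOBW) algorithm has regret $O(\log T)$ on i.i.d. losses and $\widetilde O(\sqrt T)$ on adversarial ones, without being told which it faces. The LBINFV algorithm of Tsuchiya et al. (2023) refines both guarantees. Its stochastic bound scales with the variances of the base-arms. Its adversarial bound has leading term $O(\sqrt{d\mathcal D\log T})$, where $\mathcal D=\min\{L^*,mT-L^*,Q_2,V_1\}$ and
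$$L^*=\mathbb E\sum_t\langle\ell(t),a^*\rangle,\quad Q_2=\mathbb E\sum_t\|\ell(t)-\bar\ell\|_2^2,\quad V_1=\mathbb E\sum_{t<T}\|\ell(t+1)-\ell(t)\|_1 .$$
Here $\bar\ell$ is the expected average loss vector.

All these quantities can be large for slowly moving losses. A finer measure is the *squared path-length*
$$V_{\mathcal A}=\mathbb E\sum_{t<T}\|\ell(t+1)-\ell(t)\|_{\mathcal A}^2,\qquad \|g\|_{\mathcal A}^2=\max_{a\in\mathcal A}\sum_i a_ig_i^2 .$$
We always have $V_{\mathcal A}\le\min\{V_1,4Q_2\}$. If every loss oscillates with constant amplitude at speed $T^{-1/2}$, then $V_1=\Theta(d\sqrt T)$ and $Q_2=\Theta(dT)$, while $V_{\mathcal A}=O(m)$.

**Contribution of This Study** We add a bound in $V_{\mathcal A}$ to the guarantees of LBINFV. No knowledge of the losses is needed.

**Theorem 1 (Informal).** On every action set, one algorithm has the stochastic, corrupted and adversarial guarantees of LBINFV up to constants, including against adaptive adversaries. Its stochastic leading constant can be made arbitrarily close to that of LBINFV. Against oblivious adversaries, it also satisfies
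$$R_T=O\big(\sqrt{\kappa dV_{\mathcal A}\log T}+\mathrm{poly}(d)\log T\big),$$
with $\kappa=1$ for matroids and $\kappa=m\log^2(2|\mathcal A|)$ otherwise.

**Theorem 2 (Informal).** Suppose that adjacent vertices of $\mathrm{conv}(\mathcal A)$ differ in at most $r$ coordinates. In oblivious environments, a second algorithm has all these guarantees with $\kappa=r^{10}\log^2(2d)$.

Table 1: Leading path-length terms against oblivious adversaries, up to constants.

| Reference | Action set | Bound | Variance-dependent BOBW bound |
|---|---|---|---|
| Tsuchiya et al. (2023) | any | $\sqrt{dV_1\log T}$ | yes |
| Zhang (2026), known $V_{\mathcal A}$ | $m=1$ | $\sqrt{dV_{\mathcal A}\log T}$ | no |
| Zhang (2026), unknown $V_{\mathcal A}$ | $m=1$ | $\sqrt{dV_{\mathcal A}}\,\log T$ | no |
| Theorem 1 | matroid | $\sqrt{dV_{\mathcal A}\log T}$ | yes |
| Theorem 2 | any | $r^5\log(2d)\sqrt{dV_{\mathcal A}\log T}$ | yes |

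## 2 RELATED WORK

Wei and Luo (2018), Zimmert et al. (2019) and Ito (2021) developed BOBW algorithms for semi-bandits, and Tsuchiya et al. (2023) added variance dependence. Recent work, such as Chen and Honda (2026) on matroids, addresses computational cost.

Wei and Luo (2018) and Bubeck et al. (2019) proved first-order path-length bounds and left the squared path-length open under bandit feedback. The multi-armed bandit algorithm of Bubeck et al. favors the last played arm, which creates a negative regret term. Zhang (2026) showed that this algorithm has a squared path-length bound against oblivious adversaries. Cancelling estimation variance by replaying good actions is the idea of these two papers. They use one scalar prediction for all arms, whereas we must compare many base-arms simultaneously.

We borrow several other tools:

- self-concordant regularization (Abernethy et al., 2008);
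- truncated log-concave sampling (Ito et al., 2020);
- scheduling by regret bounds, in the spirit of regret balancing (Abbasi-Yadkori et al., 2020);
- sequential exchanges, as in random-order contention resolution (Adamczyk and Włodarczyk, 2018).

## 3 PRELIMINARIES

Let $\gamma=\log T$. We assume that $T\ge\max\{d,55\}$, that $|\mathcal A|\ge2$, and that each base-arm belongs to some action. Actions are identified with sets.

### 3.1 Combinatorial Semi-Bandits

Let $\mathcal X=\mathrm{conv}(\mathcal A)$, and let $\mathcal E$ be the span of the differences of actions. We write $g\equiv g'$ if $g-g'\perp\mathcal E$.

An *edge at $a$* is a vector $h=a'-a$, where $a'$ is a vertex adjacent to $a$. We write $i\in h$ if $h_i\ne0$. Let $r$ be the largest support size of an edge.

The edges at $a$ generate the tangent cone there, and they agree in sign in each coordinate. Hence for every $y\in\mathcal X$ we can fix coefficients $\nu_h(a,y)\in[0,1]$ with
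$$y-a=\sum_h\nu_h(a,y)h,\qquad \sum_{h\ni i}\nu_h(a,y)=|y_i-a_i|,\qquad\sum_h\nu_h(a,y)\le2m.\tag{1}$$

If $\mathcal A$ consists of the bases of a matroid, then $r=2$. In this case, for all $a,b\in\mathcal A$ there is a bijection $\chi:b\to a$ with $a-e_{\chi(i)}+e_i\in\mathcal A$ for every $i\in b$ (Brualdi, 1969).

### 3.2 Considered Regimes

In the *adversarial regime*, $\ell(t)$ may depend on the past. In the *stochastic regime*, the losses are i.i.d. with mean $\mu$, variances $\sigma_i^2$ and a unique optimal action. In the *corrupted regime*, an adversary changes such a sequence $\ell'(t)$ into $\ell(t)$, and $C=\mathbb E\sum_t\|\ell(t)-\ell'(t)\|_\infty$. An environment is *oblivious* if its entire loss sequence is independent of the learner's randomness.

Let $I^*$ be the support of $a^*$ and $J^*$ its complement. Let $\Delta_{i,\min}$ and $\Delta'_{i,\min}$ be the smallest gaps $\langle\mu,a-a^*\rangle$ among suboptimal actions that contain and omit $i$, respectively. Base-arms that lie in every action are dropped from sums involving these gaps.

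Put $w=v=2$ for matroids. Otherwise put $w=2\max_a|a\setminus a^*|$ and $v=2\max_a|a^*\setminus a|$. The order of the stochastic bound of LBINFV is
$$\mathcal R=\Big(\sum_{i\in J^*}\frac{w\sigma_i^2}{\Delta_{i,\min}}+d\Big)\log T+\sum_{i\in I^*}\frac{v\sqrt{\log T}}{\Delta'_{i,\min}}+d^2 .$$

### 3.3 Follow-the-Regularized-Leader

The entropic barrier of $\mathcal X$ is a $d$-self-concordant barrier on its relative interior. Its Hessian at $x$ is $\Sigma_x^{-1}$, where $\Sigma_x$ is the covariance, on $\mathcal E$, of a log-concave distribution on $\mathcal X$ with mean $x$ (Bubeck and Eldan, 2015; Chewi, 2021).

Let $\psi$ be this barrier plus $-\sum_i\log x_i$. It is a $2d$-self-concordant barrier. Let $H_x$ be its Hessian on $\mathcal E$. Define $\|u\|_x^2=u^\top H_xu$ and $\|g\|_{x,*}^2=g^\top H_x^{-1}g$, where $H_x^{-1}$ vanishes on $\mathcal E^\perp$. Then
$$\|g\|_{x,*}^2\le\sum_ix_i^2g_i^2.\tag{2}$$

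We use the following standard facts (Nesterov, 2004). If $y-x\in\mathcal E$ and $s=\|y-x\|_x<1$, then $y\in\mathcal X$ and $\|\cdot\|_y\le\|\cdot\|_x/(1-s)$.

Follow-the-regularized-leader (FTRL) with inputs $g_k$ sets
$$x_k=\arg\min_x\Big\{\eta\Big\langle\sum_{j<k}g_j,x\Big\rangle+\psi(x)\Big\}.$$
Put $x^*=(1-1/T)a^*+x_1/T$, so that $\psi(x^*)-\psi(x_1)\le2d\gamma$. If $\eta\|g_k\|_{x_k,*}\le1/2$ for all $k$, the Newton decrement bound and the be-the-leader inequality give
$$\|x_{k+1}-x_k\|_{x_k}\le2\eta\|g_k\|_{x_k,*},\qquad \sum_k\langle g_k,x_k-x^*\rangle\le\frac{2d\gamma}\eta+2\eta\sum_k\|g_k\|_{x_k,*}^2.\tag{3}$$
Replacing $a^*$ by $x^*$ changes the regret by at most $m$.

### 3.4 The LBINFV Algorithm

We use LBINFV with gradient-descent predictions. Its two parameters are fixed, and $O(\cdot)$ may depend on them. It maintains $\beta_i=\sqrt{(1+\epsilon)^2+A_i/\gamma}$, where $\epsilon\le1/2$ and $A_i$ is the running sum of observed numbers $\alpha_i(t)\in[0,a_i(t)]$. Let $U=\gamma\sum_i\beta_i$. Lemmas 3, 6 and 7 of Tsuchiya et al. (2023), and their proofs, give:

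- **(F1)** The regret of LBINFV is $O(\mathbb E U+d^2)$, with $U$ taken at the end.
- **(F2)** Conditionally on the past, $\mathbb E\alpha_i(t)\le2\,\mathbb E[1-a_i(t)]/\sqrt\gamma$.
- **(F3)** For all $u_i(t)\in[0,1]$,
$$A_i=O\Big(1+\sum_ta_i(t)(\ell_i(t)-u_i(t))^2+\sum_t|u_i(t+1)-u_i(t)|\Big).$$

## 4 PROPOSED ALGORITHM

The algorithm interleaves LBINFV with *trials*. A trial is a fresh run of FTRL with a fixed rate $\eta\le1/\Gamma$, where $\Gamma$ is specified below. It proceeds in steps and keeps a counter $Z$, initially zero.

Let $D=c_0d\gamma$ for a large absolute constant $c_0\ge3$. A trial *halts* after the first step at which $Z>D/\eta$. If too few rounds remain for a step, it plays arbitrarily until the horizon.

**Algorithm 1** (input $\rho\in(0,1]$). Set $j=0$, and write $\eta_j=2^{-j}/\Gamma$. While rounds remain:

1. If $\rho U\ge4D/\eta_j$, pause LBINFV, run a trial with rate $\eta_j$, and increase $j$ by one.
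2. Otherwise, play one round of LBINFV.

We give two types of trial. Both use the following lemma.

**Lemma 1.** *For every $x$ in the relative interior of $\mathcal X$, there is a random pair $(\phi,b)\in\mathcal E\times\mathcal A$ with $\mathbb Eb=x$, $\mathbb E\phi=0$, and $\mathbb E[\langle b,\ell\rangle\phi]\equiv\ell$ for all $\ell$. Moreover, if $F(b)\in[0,1]$ has mean $q>0$, then*
$$\|\mathbb E[F(b)\phi]\|_{x,*}/q=O(\min\{\sqrt d,\log(e/q)\}).$$

### 4.1 Replay Trial

A *comparison* starts from a point $x$, an earlier action $a$, and the losses $\ell'$ seen on $a$. It fixes a prediction $p$, plays a random action $b$ with mean $x$, and observes $\ell$ on $b$. It returns an estimate $\hat\ell$, a weight $\lambda\in[1,\bar\lambda]$, and partitions $a=\sum_{j\le J}a^j$ and $b=\sum_{j\le J}b^j$ such that $a-a^j+b^j\in\mathcal A$.

- **Matroids.** Use any distribution of $b$ with mean $x$, and fix a Brualdi bijection $\chi_b:b\to a$ for each $b$. The $J=m$ pairs $(a^j,b^j)$ are $(e_{\chi_b(i)},e_i)$ for $i\in b$. Set $\lambda=\bar\lambda=1$ and
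$$p_i=\mathbb E[\ell'_{\chi_b(i)}\mid i\in b],\qquad\hat\ell_i=p_i+b_i(\ell_i-p_i)/x_i.$$
- **Other sets.** Draw $b$ by Lemma 1 and put $s=\mathbb E[\phi\mid b]$. Set $J=1$, $p=0$, $\hat\ell=(\langle b,\ell\rangle-\langle a,\ell'\rangle)s$ and $\lambda=1+\|s\|_{x,*}^2$. Here $\bar\lambda=O(d)$.

Let $y_j=\langle b^j,\ell\rangle-\langle a^j,\ell'\rangle$. The *replay* of the comparison is the random action that equals $a-a^j+b^j$ with probability $1/(2J)-2000\eta\lambda y_j$ for each $j$, and equals $a$ otherwise.

Set $\Gamma=4000m\bar\lambda$. The trial first plays an arbitrary action $b_0$, in a round $\tau_0$, with loss $z_0$. We also use $b_0$ as the replay of comparison $0$. Step $k\ge1$ starts in round $t_k=\tau_{k-1}+1$ and runs as follows.

1. Prepare comparison $k$ from $(x_k,b_{k-1},\ell(\tau_{k-1}))$. Put $q_k=H_{x_k}^{-1}p_k$.
2. Draw $\xi_k\in\{0,1,2\}$ with probabilities $\frac12,\frac14,\frac14$. If $\xi_k=1$, spend one round on the replay of comparison $k-1$ and call its loss $z_k'$. If $\xi_k=2$, spend one round on an action with mean $x_k-320\eta q_k$.
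3. In round $\tau_k=t_k+\mathbb 1\{\xi_k\ne0\}$, carry out comparison $k$. Call its action $b_k$ and its loss $z_k$.
4. Give FTRL the input $g_k=(1+\mathbb 1\{\xi_k=0\})\hat\ell_k$. Add $8\eta\|\hat\ell_k\|_{x_k,*}^2+B_k$ to $Z$, where
$$B_k=\mathbb 1\{\xi_k=1\}(z_k'-z_{k-1})-\tfrac12\mathbb 1\{\xi_k=0\}\big(z_k-z_{k-1}+320\eta\langle q_k,\hat\ell_k\rangle\big).$$

### 4.2 Probe Trial

Each step now lasts $n=r+1$ rounds. Put $M=8n^2m$. A *probe* is a set of pairs $(j,i)\in[n]\times[d]$, with at most one pair for each $j$. It asks to observe base-arm $i$ in round $j$ of the step. The next lemma serves many probes at once, with little dependence between them.

**Lemma 2.** *Let $\bar x\in\mathcal X$. Let finitely many probes $\theta$ have rates $\pi_\theta>0$ with $\sum_\theta\pi_\theta\le4m$ and $\sum_{\theta\ni(j,i)}\pi_\theta\le4\bar x_i$ for all $(j,i)$. One can draw actions $c^1,\dots,c^n$, each with mean $\bar x$, and weights $W_\theta\ge0$ such that:*

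1. *if $W_\theta>0$, then $i\in c^j$ for all $(j,i)\in\theta$;*
2. *$\mathbb EW_\theta=\pi_\theta$ and $\sum_\theta W_\theta\le2M$;*
3. *for all vectors $f_\theta$ in a Euclidean space,*
$$\mathbb E\Big\|\sum_\theta(W_\theta-\pi_\theta)f_\theta\Big\|^2\le40n^4\sum_\theta\pi_\theta\|f_\theta\|^2.$$

Set $\zeta=2700n^6\eta$ and $\Gamma=c_1r^9md$ for a large absolute constant $c_1$. Consider a step with FTRL iterate $x$ and losses $\ell^1,\dots,\ell^n$.

Draw an action $a$ with mean $x$ to serve as a reference. With $(\phi,b)$ from Lemma 1, independent of $a$, define for each edge $h$ at $a$
$$\pi_h=\mathbb E[\nu_h(a,b)\mid a],\qquad s_h=\mathbb E[\nu_h(a,b)\phi\mid a]/\pi_h,\qquad\lambda_h=\|s_h\|_{x,*}^2 .$$
Discard the edges with $\pi_h=0$, and put $\Lambda_i=\sum_{h\ni i}\pi_h\lambda_h$. Let $j(h,i)\le r$ be the position of $i$ in the support of $h$.

Apply Lemma 2 with $\bar x=(x+a)/2$ to the following probes. Its hypotheses follow from (1).

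- For each edge $h$, the probe $\{(j(h,i),i):i\in h\}$, with rate $\pi_h$.
- For each base-arm $i$, the probe $[n]\times\{i\}$, with rate $\pi_i=x_i+a_i$.

Define
$$y_h=\sum_{i\in h}h_i\ell_i^{j(h,i)},\qquad u_i=\sum_{h\ni i}\pi_hh_i\big(\ell_i^1-\ell_i^{j(h,i)}\big)s_h,\qquad o_i=\max_j\ell_i^j-\min_j\ell_i^j .$$
Play $c^1,\dots,c^r$ and compute
$$Y=\sum_hW_hy_hs_h+\sum_i\frac{W_i}{\pi_i}u_i.$$
Then toss a fair coin to decide the last round.

**Heads.** Play $c^n$. Give FTRL the input $2\hat L$ and add $\zeta r\hat G$ to $Z$, where
$$\hat L=nY+\sum_i\frac{W_i}{\pi_i}\sum_j(\ell_i^j-\ell_i^1)e_i,\qquad\hat G=\sum_i\frac{W_i}{\pi_i}(\Lambda_i+x_i)o_i^2 .$$

**Tails.** Give FTRL the input $0$. Play an action with mean $(x'+x'')/2$, where
$$x'=a+\sum_hW_h\Big(\frac1{4M}-\zeta\lambda_hy_h\Big)h,\qquad x''=x-\zeta H_x^{-1}Y .$$

By part 1 of Lemma 2, every term with positive weight has been observed by the time it is used.

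## 5 REGRET ANALYSIS

### 5.1 Regret Upper Bounds

**Theorem 3 (Formal version of Theorem 1).** *On every action set, Algorithm 1 with replay trials satisfies the following.*

*(i) In the stochastic regime, $R_T\le R_T^{\mathrm{LBINFV}}+O(\rho\mathcal R)$, where $R_T^{\mathrm{LBINFV}}$ is the regret of LBINFV run alone. In the corrupted regime, $R_T=O(\mathcal R+\sqrt{Cm\mathcal R})$.*

*(ii) In the adversarial regime, $R_T=O(\sqrt{d\mathcal D\log T}+d\log T+d^2)$.*

*(iii) In every oblivious environment,*
$$R_T=O\Big(\rho^{-1}\big(\sqrt{\kappa dV_{\mathcal A}\log T}+\Gamma d\log T\big)+d^2\Big).$$

*For matroids, $\kappa=1$ and $\Gamma=O(m)$. Otherwise, $\kappa=m\log^2(2|\mathcal A|)$ and $\Gamma=O(md)$.*

**Theorem 4 (Formal version of Theorem 2).** *On every action set and in every oblivious environment, Algorithm 1 with probe trials satisfies (i)–(iii) with $\kappa=r^{10}\log^2(2d)$ and $\Gamma=O(r^9md)$.*

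### 5.2 Comparison with Existing Regret Bounds

By (i), the stochastic leading constant of LBINFV grows by a factor of only $1+O(\rho)$. Part (ii) is its adversarial bound up to constants. For the oscillating losses of Section 1, the earlier bound grows at least as $T^{1/4}$, whereas (iii) is logarithmic in $T$.

The order $\sqrt{dV_{\mathcal A}}$ cannot be improved for matroids. Take a partition matroid with $m$ parts of size $d/m\ge2$. Independent copies of the hard instance of Auer et al. (2002) force regret $\Omega(\sqrt{mdT})$. Multiplying the losses by $\varepsilon\le1$ gives $V_{\mathcal A}\le\bar V:=\varepsilon^2mT$ and regret $\Omega(\sqrt{d\bar V})$.

Theorem 4 attains this order, up to logarithms, beyond matroids. Let $\mathcal A$ be defined by $k$ linear equations or inequalities with integer data and coefficients of magnitude at most $K$, where $K\ge1$. Then
$$r\le(2kK+1)^k,$$
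independently of $d$ and $m$.

To see this, add slack variables. Suppose that an edge $a'-a$ split into two nonzero sign-compatible integer kernel vectors $h',h''$. Then $a+h'$ and $a+h''$ would be two other actions with the same midpoint as $a$ and $a'$, contradicting adjacency. So edges are Graver basis elements, and these have $\ell_1$-norm at most $(2kK+1)^k$ (Eisenbrand et al., 2018).

### 5.3 Key Technique and Analysis

Both theorems reduce to two properties of a trial. Each is required conditionally on the history at the start of the trial.

- **(T1)** Its expected regret against $a^*$ is at most $2D/\eta$.
- **(T2)** If the loss sequence is deterministic and $\eta^2\kappa V_{\mathcal A}\le d\gamma$, it halts with probability at most $1/4$.

**Lemma 3.** *If the trials satisfy (T2), then Algorithm 1 satisfies (i)–(iii) in every environment in which (T1) holds.*

The difficulty is that the last observation of a rarely played base-arm is old, so it predicts the current loss poorly. Our estimators use differences across short exchanges instead. Their variance is controlled by the squared differences, which may be large. A large difference, however, identifies a profitable exchange for the next round, unless the losses have just moved. This profit cancels the variance and leaves only squared increments.

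To avoid a factor $m$, order $m$ exchanges must be tested at once without their errors adding up coherently. For matroids, the errors lie in distinct coordinates. For general polytopes, part 3 of Lemma 2 provides this control. The appendix gives the full proofs.

## 6 CONCLUSION AND FUTURE WORK

Variance-dependent BOBW guarantees are compatible with squared path-length regret on every action set. The leading term is near-optimal whenever the edges of the action polytope have bounded length.

The results have three limitations. The power of $r$ and the additive terms are not optimized. Theorem 4, unlike Theorem 3, gives no guarantee against adaptive adversaries. We also make no claim of computational efficiency.

## References

Abbasi-Yadkori, Y., Pacchiano, A., and Phan, M. (2020). Regret balancing for bandit and RL model selection. arXiv preprint.

Abernethy, J., Hazan, E., and Rakhlin, A. (2008). Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*.

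Adamczyk, M. and Włodarczyk, M. (2018). Random order contention resolution schemes. *FOCS*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32.

Brualdi, R. (1969). Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1.

Bubeck, S. and Eldan, R. (2015). The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*.

Bubeck, S., Li, Y., Luo, H., and Wei, C.-Y. (2019). Improved path-length regret bounds for bandits. *COLT*.

Chen, B. and Honda, J. (2026). A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104.

Chewi, S. (2021). The entropic barrier is $n$-self-concordant. arXiv preprint.

Eisenbrand, F., Hunkenschröder, C., and Klein, K.-M. (2018). Faster algorithms for integer programs with block structure. *ICALP*.

Ito, S. (2021). Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. *NeurIPS*.

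Ito, S., Hirahara, S., Soma, T., and Yoshida, Y. (2020). Tight first- and second-order regret bounds for adversarial linear bandits. *NeurIPS*.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*, Chapter 4. Kluwer.

Tsuchiya, T., Ito, S., and Honda, J. (2023). Further adaptive best-of-both-worlds algorithm for combinatorial semi-bandits. *AISTATS*.

Wei, C.-Y. and Luo, H. (2018). More adaptive algorithms for adversarial bandits. *COLT*.

Zhang, M. (2026). Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996.

Zimmert, J., Luo, H., and Wei, C.-Y. (2019). Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*.

## A COMMON ANALYSIS

### A.1 Proof of Lemma 3

LBINFV runs on a predictably chosen subsequence of rounds, to which (F2) and (F3) apply directly. To apply (F1), pad this subsequence with zero losses up to length $T$. Padding adds no regret. It adds $O(1)$ to each $A_i$, because $\alpha_i(t)$ is at most the squared prediction error, and under zero losses this error decays geometrically with each play of $i$. Thus (F1) holds for the subsequence too.

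Let $N$ be the number of trials started, and let $U$ now denote its final value. The starting rule gives $\sum_{j<N}2D/\eta_j\le\rho U$. By (T1), the trials contribute at most $\rho\mathbb EU$ to the regret. Hence
$$R_T=O(\mathbb EU+d^2),\qquad \mathbb EU\le2d\gamma+\sum_i\sqrt{\gamma\,\mathbb EA_i}.\tag{4}$$
The summands on the right of (F2) and (F3) are nonnegative, and total variation only grows when rounds are inserted. We may therefore extend these sums to all $T$ rounds.

**Adversarial regime.** Apply (F3) with $u(t)=0$, $\mathbf 1$, $\bar\ell$ and $\ell(t)$ in turn. This gives
$$\mathbb E\sum_iA_i=O\big(d+\min\{L^*+R_T,\ mT-L^*-R_T,\ Q_2,\ V_1\}\big).$$
Substitute this into (4), use Cauchy–Schwarz, and solve for $R_T$, which we may assume is nonnegative. This proves (ii).

**Stochastic and corrupted regimes.** We follow the self-bounding argument of Tsuchiya et al. (2023). Let $P_i=\mathbb E\sum_t|a_i(t)-a_i^*|$.

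The gap of an action $a$ is at least $\frac2w\sum_{i\in a\setminus a^*}\Delta_{i,\min}$ and at least $\frac2v\sum_{i\in a^*\setminus a}\Delta'_{i,\min}$. For general sets, this holds because the gap dominates each summand. For matroids, split the gap along a Brualdi bijection from $a$ to $a^*$. Therefore
$$\frac1w\sum_{i\in J^*}\Delta_{i,\min}P_i+\frac1v\sum_{i\in I^*}\Delta'_{i,\min}P_i\le R_T+2Cm.$$

For $i\in J^*$, (F3) with $u(t)=\mu$ gives $\mathbb EA_i=O(1+\sigma_i^2P_i+C_i)$. Here $C_i=\mathbb E\sum_ta_i(t)|\ell_i(t)-\ell_i'(t)|$, so $\sum_iC_i\le Cm$. For $i\in I^*$, (F2) gives $\mathbb EA_i\le2P_i/\sqrt\gamma$. By Cauchy–Schwarz,
$$\mathbb EU=O\big(\mathcal R+\sqrt{\mathcal R(R_T+3Cm)}\big).$$
With (4), both $R_T$ and $\mathbb EU$ are $O(\mathcal R+\sqrt{Cm\mathcal R})$.

If $C=0$, LBINFV sees i.i.d. losses for at most $T$ rounds, each with nonnegative conditional expected regret. Its share of the regret is then at most $R_T^{\mathrm{LBINFV}}$. The share of the trials is at most $\rho\mathbb EU=O(\rho\mathcal R)$. This proves (i).

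**Oblivious environments.** Condition on the loss sequence. Let $j_0$ be the least $j\ge0$ with $\eta_j^2\kappa V_{\mathcal A}\le d\gamma$. Then
$$1/\eta_{j_0}\le\Gamma+2\sqrt{\kappa V_{\mathcal A}/(d\gamma)}.$$
A trial is followed by another only if it halts. So (T2) gives $\Pr(N>j_0+i)\le4^{-i}$, and hence $\mathbb E2^N\le5\cdot2^{j_0}$.

Initially $U\le2d\gamma$. It grows by at most $m$ per round, and only while $\rho U<4D/\eta_j$ for the current $j\le N$. Thus $U\le2d\gamma+m+4D/(\rho\eta_N)$, and
$$\mathbb EU=O\big(\rho^{-1}(\Gamma d\gamma+\sqrt{\kappa dV_{\mathcal A}\gamma})\big).$$
Jensen's inequality removes the conditioning, and (4) proves (iii). ∎

### A.2 Proof of Lemma 1

We use the fact that a centered log-concave real variable with bounded variance has uniformly exponential tails.

Let $X$ have the log-concave law with mean $x$ and covariance $\Sigma=\Sigma_x$. Draw $b$ with $\mathbb E[b\mid X]=X$. Let $\mathcal K$ be the event $(X-x)^\top\Sigma^{-1}(X-x)\le cd$. By Markov's inequality, $\Pr(\mathcal K^c)\le1/c$.

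Every standardized one-dimensional marginal $\xi$ of $X$ has $\mathbb E\xi^4=O(1)$. By Cauchy–Schwarz, $\mathbb E[(|\xi|+\xi^2)\mathbb 1_{\mathcal K^c}]=O(c^{-1/2})$. So for a large absolute constant $c$, we have $\Pr(\mathcal K)\ge1/2$, and the law of $X$ given $\mathcal K$ has covariance $\Sigma'\succeq\Sigma/2$. This law is log-concave. Call its mean $\tilde x$, and define
$$\phi=\mathbb 1_{\mathcal K}\,\Sigma'^{-1}(X-\tilde x)/\Pr(\mathcal K).$$
Then $\mathbb E\phi=0$ and $\mathbb E[\langle b,\ell\rangle\phi]=\mathbb E[\langle X,\ell\rangle\phi]\equiv\ell$.

Let $u\in\mathcal E$ satisfy $\|u\|_x\le1$. Then $u^\top\Sigma'^{-1}u\le2$. Given $\mathcal K$, the variable $\langle\phi,u\rangle$ is therefore centered and log-concave with variance at most $8$. It is also $O(\sqrt d)$ in absolute value, because $X$ and $\tilde x$ both lie in the ellipsoid that defines $\mathcal K$. This gives the $\sqrt d$ bound.

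Finally, $\mathbb E\exp(c'\langle\phi,u\rangle)\le e$ for an absolute constant $c'>0$. Jensen's inequality under the density $F/q$ gives
$$c'\,\mathbb E[F\langle\phi,u\rangle]/q\le\log(e/q).$$
Taking the supremum over $u$ completes the proof. ∎

## B PROOF OF THEOREM 3

### B.1 Preliminaries

For a comparison, put $S=\lambda\sum_jy_j^2$. For fixed $x,a,\ell',\ell$, we have
$$\mathbb E\hat\ell\equiv\ell,\qquad\mathbb E\|\hat\ell-p\|_{x,*}^2\le\mathbb ES,\qquad(m/J)\,\mathbb E\lambda=O(\kappa).\tag{5}$$
For matroids, the first and last claims are immediate. The middle one follows from (2) and Jensen's inequality:
$$\mathbb E\|\hat\ell-p\|_{x,*}^2\le\sum_ix_i(\ell_i-p_i)^2\le\mathbb E\sum_{i\in b}(\ell_i-\ell'_{\chi_b(i)})^2.$$
For other sets, (5) follows from Lemma 1 and the concavity of $q\log^2(e/q)$ on $(0,1]$.

In both cases, each part $a^j$ or $b^j$ has at most $m/J$ elements, and
$$|y_j|\le m/J,\qquad\|p\|_{x,*}^2\le m,\qquad S\le m^2\bar\lambda,\qquad\|\hat\ell\|_{x,*}^2\le4m^2\bar\lambda .$$
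Also, every partial sum of the $y_j$ has square at most $mS$.

Since $\eta\le1/(4000m\bar\lambda)$, each replay probability lies in $[0,1/J]$, and $\|320\eta q_k\|_{x_k}<1$. So the trial is well defined. The same bounds give $|B_k|\le m$ and $2\eta\|g_k\|_{x_k,*}\le1/4$.

Write
$$f_k=\ell(t_k),\qquad N_k=\|\hat\ell_k\|_{x_k,*}^2,\qquad K_k=\|p_k\|_{x_k,*}^2,\qquad\theta=1/(2J).$$
Let $d_k=\lambda\sum_jy_j(b^j-a^j)$ for comparison $k$. The replay available in step $k$ has mean
$$u_k=(1-\theta)b_{k-2}+\theta b_{k-1}-2000\eta d_{k-1}.$$
By convention, $b_{-1}=b_0$ and $x_{-1}=x_0=x_1$, and $d_k,S_k,N_k$ vanish for $k\le0$.

### B.2 Proof of (T1)

Here the adversary may be adaptive. Let $\mathbb E_k$ condition on the history before step $k$ and on $f_k$. By (5),
$$\mathbb E_kB_k=\tfrac14\langle u_k-x_k-320\eta q_k,f_k\rangle.\tag{6}$$
The mean action in round $t_k$ is $x_k+\frac14(u_k-x_k-320\eta q_k)$. Its expected regret against $x^*$ is therefore
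$$\mathbb E_k\big[B_k+2\cdot\mathbb 1\{\xi_k=0\}\langle\hat\ell_k,x_k-x^*\rangle\big].$$
The second round of the step contributes $\mathbb E_k[\mathbb 1\{\xi_k\ne0\}\langle\hat\ell_k,x_k-x^*\rangle]$, because $b_k$ is drawn after $\ell(\tau_k)$ is fixed. So the step has expected regret $\mathbb E_k[B_k+\langle g_k,x_k-x^*\rangle]$.

Sum over the steps taken and apply (3). Their expected regret is at most $2d\gamma/\eta+\mathbb EZ$, and the final counter satisfies $Z\le D/\eta+2m$. The first round, a leftover round, and the change from $x^*$ to $a^*$ cost at most $3m$ in total. Since $5m\le1/\eta$ and $D\ge3d\gamma$, (T1) follows.

### B.3 Proof of (T2)

Fix the losses. Extend them constantly outside $[T]$, and run $T$ steps without halting. Let $\delta_k$ be the largest value of $\|\ell(s)-\ell(s')\|_{\mathcal A}$ over $s,s'\in[t_k-4,t_k+4]$. Each window contains eight increments, and each increment lies in at most eight windows. Hence $\sum_k\delta_k^2\le64V_{\mathcal A}$.

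Write $X_k\trianglelefteq X'_k$ if
$$\mathbb E\max_{0\le k'\le T}\sum_{k\le k'}(X_k-X_k')=O(m/\eta+\eta\kappa V_{\mathcal A}).$$
This relation is transitive and additive, and $\eta\delta_k^2\trianglelefteq0$. It also permits shifting a sequence bounded by $O(m)$ by one or two indices. We will show that
$$8\eta N_k+B_k\trianglelefteq0.\tag{7}$$
By Markov's inequality, the halting probability is then $O((m+\eta^2\kappa V_{\mathcal A})/D)$. This proves (T2) when $c_0$ is large.

**A maximal inequality.** Suppose that $X_k$ is adapted and $|X_k-\mathbb E_kX_k|\le1/s$. Then $\exp\big(s\sum_k(X_k-\mathbb E_kX_k)-s^2\sum_k\mathrm{Var}_kX_k\big)$ is a supermartingale. Ville's inequality gives
$$\mathbb E\max_{k'}\sum_{k\le k'}(X_k-\mathbb E_kX_k-s\,\mathrm{Var}_kX_k)\le1/s.\tag{8}$$
Let $\bar S_k=\mathbb E_kS_k$ and $\bar N_k=\mathbb E_kN_k$. Apply (8) to $\pm S_k$ and to $N_k$, with $1/s=8m^2\bar\lambda$. This yields
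$$\tfrac12\eta\bar S_k\trianglelefteq\eta S_k\trianglelefteq\tfrac32\eta\bar S_k,\qquad\eta N_k\trianglelefteq\tfrac32\eta\bar N_k.\tag{9}$$
From (5), and from Jensen's inequality on the event $\xi_k=0$, we also have
$$\bar N_k\le2K_k+2\bar S_k,\qquad\|f_k\|_{x_k,*}^2\le2\bar N_k,\qquad\|f_k-p_k\|_{x_k,*}^2\le2\bar S_k.\tag{10}$$

**Fluctuation of $B_k$.** Evaluate the replayed action with the losses recorded in comparison $k-1$. The result differs from $z_{k-1}$ by a partial sum of the $y_j$, and from $z_k'$ by at most $2\sqrt m\,\delta_k$. Thus $(z_k'-z_{k-1})^2\le2mS_{k-1}+8m\delta_k^2$.

Also, $(z_k-z_{k-1})^2\le mS_k$ and $(320\eta\langle q_k,\hat\ell_k\rangle)^2\le N_k$. Therefore
$$\mathrm{Var}_kB_k\le m(S_{k-1}+\bar S_k+\bar N_k+2\delta_k^2).$$
By (8) with $s=\eta/m$, and by (9),
$$B_k\trianglelefteq\mathbb E_kB_k+3\eta\bar S_k+\eta\bar N_k.\tag{11}$$

It remains to bound $4\mathbb E_kB_k$. By (6), it is the sum of the following four terms.

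**Sampling term.** This term is $\langle(1-\theta)(b_{k-2}-x_{k-2})+\theta(b_{k-1}-x_{k-1}),f_k\rangle$.

Reveal all the coins $\xi_1,\xi_2,\dots$ in advance. Since the losses are deterministic, every $f_k$ is then known. For $j\in\{1,2\}$, the sequence $\langle b_k-x_k,f_{k+j}\rangle$ is a martingale difference in this enlarged filtration.

Its conditional variance is at most the conditional mean of $(\langle b_k,f_{k+j}\rangle-z_{k-1})^2\le2mS_k+2m\delta_k^2$. The conditional mean of $S_k$ depends on the current and future coins only through the event $\{\xi_k=0\}$. That event has probability $1/2$, so this mean is at most $2\bar S_k$. By (8) with $s=\eta/m$ and an index shift, the sampling term is $\trianglelefteq4\eta\bar S_k$.

**Movement term.** This term is $\langle(1-\theta)x_{k-2}+\theta x_{k-1}-x_k,f_k\rangle$. Local norms grow by a factor of at most $4/3$ per step. By (3), (10) and (9), the term is at most
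$$8\eta\big(\sqrt{N_{k-1}}+\sqrt{N_{k-2}}\big)\sqrt{2\bar N_k}\le4\eta(N_{k-1}+N_{k-2})+16\eta\bar N_k\trianglelefteq28\eta\bar N_k.$$

**Exchange term.** This term is $-2000\eta\langle d_{k-1},f_k\rangle$. For comparison $k$, let $\tilde y_j=\langle b^j-a^j,f_{k+1}\rangle$. Cauchy–Schwarz within each part gives $\sum_j(y_j-\tilde y_j)^2\le4(m/J)\delta_k^2$. Since $y\tilde y\ge\frac12y^2-\frac12(y-\tilde y)^2$,
$$\langle d_k,f_{k+1}\rangle\ge\tfrac12S_k-2(m/J)\lambda_k\delta_k^2.$$
The quantity $\delta_k$ is known before step $k$, so (5) gives $\mathbb E\sum_k(m/J)\lambda_k\delta_k^2=O(\kappa V_{\mathcal A})$. By (9), the exchange term is $\trianglelefteq-500\eta\bar S_k$.

**Prediction term.** This term is $-320\eta\langle q_k,f_k\rangle$. By (10),
$$\langle q_k,f_k\rangle\ge\tfrac12K_k-\tfrac12\|f_k-p_k\|_{x_k,*}^2\ge\tfrac12K_k-\bar S_k.$$
So the term is at most $-160\eta K_k+320\eta\bar S_k$.

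Combining the four terms with (9) and (11) gives
$$8\eta N_k+B_k\trianglelefteq\eta(20\bar N_k-41\bar S_k-40K_k)\le0,$$
where the last inequality is (10). This proves (7). Lemma 3 now gives Theorem 3. ∎

## C PROOF OF THEOREM 4

### C.1 Proof of Lemma 2

Start from $n$ random actions, each with mean $\bar x$, and perform $m$ stages. In each stage, draw probe $\theta$ with probability $\pi_\theta/M$, and draw nothing with the remaining probability. If $(j,i)\in\theta$, we say that $i$ is *requested* from action $j$. A given request has probability at most $4\bar x_i/M$.

**Moving the actions.** Let $c$ be the current value of action $j$, and write $\nu_h=\nu_h(c,\bar x)$. We move to $c+h$ with probability $4r\nu_h/M$ and otherwise stay at $c$. By (1), the probability of staying is at least $3/4$. We couple this move with the request as follows.

- If $i\notin c$ is requested, choose $h\ni i$ with probability $\nu_h/\bar x_i$. An edge has at most $r$ coordinates, so this uses at most the probability $4r\nu_h/M$ allotted to $h$.
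- If $i\in c$ is requested, stay. This uses probability at most $4m/M\le3/4$.
- If nothing is requested, distribute the remaining probabilities.

Every request is met at the end of its stage. The conditional mean of the move is $\frac{4r}M(\bar x-c)$, so each action keeps mean $\bar x$. A move removes at most $r$ base-arms, and by (1) it removes a given one with probability at most $4r/M$.

**Weights.** Each drawn probe creates a token of weight $M/m$. The token dies in a later stage if, for one of its pairs $(j,i)$, base-arm $i$ is removed from action $j$ or is requested from it again. Its conditional probability of dying in a stage is
$$q\le n(4r+4)/M=1/(2m).$$
If it survives the stage, divide its weight by $1-q$. If it dies, set its weight to zero.

The weight of a token is then a martingale bounded by $2M/m$. Let $W_\theta$ be the final total weight of the tokens of probe $\theta$. Parts 1 and 2 follow.

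**Variance.** Let $\Phi=\sum_\theta\pi_\theta\|f_\theta\|^2$, and track the weighted sum of the vectors $f_\theta$ over live tokens. Its conditional expected increment is $\frac1m\sum_\theta\pi_\theta f_\theta$ in every stage. Its final variance is therefore the sum of the expected conditional variances.

Up to a predictable vector, an increment equals $X_{\rm new}-X_{\rm dead}$. Here $X_{\rm new}$ is the contribution of the new token. The vector $X_{\rm dead}$ sums the dying tokens, with the weights they would have had on surviving.

Each pair $(j,i)$ belongs to at most one live token, so at most $n(r+1)=n^2$ tokens die in a stage. The expected sum of $\|f_\theta\|^2$ over all earlier tokens is at most $m\Phi/M$. By Cauchy–Schwarz,
$$\mathbb E\|X_{\rm new}\|^2=\frac{M\Phi}{m^2},\qquad\mathbb E\|X_{\rm dead}\|^2\le n^2\Big(\frac{2M}m\Big)^2\frac1{2m}\cdot\frac{m\Phi}M=\frac{2n^2M\Phi}{m^2}.$$
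Summing over the $m$ stages bounds the variance by $(2+4n^2)(M/m)\Phi\le40n^4\Phi$. ∎

### C.2 Proof of (T1)

Condition on the entire loss sequence, which is allowed because the environment is oblivious. Fix the history before a step, and write $\|\cdot\|_*$ for $\|\cdot\|_{x,*}$.

**Feasibility.** Lemma 1 gives $\lambda_h=O(d)$. We also have $|y_h|\le r$, $\sum_{h\ni i}\pi_h=|x_i-a_i|\le\pi_i$, and $\|e_i\|_*\le x_i\le\pi_i$. Part 2 of Lemma 2 then gives
$$\|Y\|_*=O(Mr\sqrt d),\qquad\|\hat L\|_*=O(Mr^2\sqrt d),\qquad\hat G=O(Md).$$
For large $c_1$, the condition $\eta\le1/(c_1r^9md)$ therefore ensures
$$\zeta\lambda_h|y_h|\le\frac1{4M},\qquad\zeta\|Y\|_*<1,\qquad2\eta\|\hat L\|_*\le\frac12,\qquad\zeta r\hat G\le1.$$
Thus $x'$ is a convex combination of $a$ and its neighbors, $x''$ lies in $\mathcal X$, and (3) applies.

**The estimator.** By (1) and Lemma 1,
$$\sum_h\pi_hy_hs_h+\sum_iu_i=\sum_h\pi_h\langle h,\ell^1\rangle s_h=\mathbb E[\langle b-a,\ell^1\rangle\phi\mid a]\equiv\ell^1.$$
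Hence $\mathbb E[Y\mid a]\equiv\ell^1$ and $\mathbb E[\hat L\mid a]\equiv\sum_j\ell^j$. Define
$$S=\sum_h\pi_h\lambda_hy_h^2,\qquad G=\sum_i(\Lambda_i+x_i)o_i^2=\mathbb E[\hat G\mid a].$$
Cauchy–Schwarz gives $\|u_i\|_*^2\le\pi_i\Lambda_io_i^2$. By (2), $\|\ell^j-\ell^1\|_*^2\le G$ for each $j$.

Apply part 3 of Lemma 2 to the vectors $ny_hs_h$ and $\big(nu_i+\sum_j(\ell_i^j-\ell_i^1)e_i\big)/\pi_i$. These are deterministic given $a$. We obtain
$$\mathbb E[\|\hat L\|_*^2\mid a]\le2n^2(\|\ell^1\|_*^2+G)+40n^6(S+2G)\le82n^6(\|\ell^1\|_*^2+S+G).$$
The FTRL input $g$ of the step thus satisfies $\mathbb Eg\equiv\sum_j\ell^j$ and
$$2\eta\,\mathbb E\|g\|_*^2=4\eta\,\mathbb E\|\hat L\|_*^2\le\frac\zeta8\,\mathbb E[\|\ell^1\|_*^2+S+G].\tag{12}$$

**The gain.** Since $\mathbb Ea=x$, every $c^j$ has mean $x$. Using $\sum_h\pi_hh=x-a$, we also get
$$\mathbb Ex'=x-\zeta\,\mathbb E\sum_h\pi_h\lambda_hy_hh,\qquad\mathbb Ex''=x-\zeta H_x^{-1}\ell^1 .$$
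We have $(y_h-\langle h,\ell^n\rangle)^2\le r\sum_{i\in h}o_i^2$. The inequality $y\tilde y\ge\frac12y^2-\frac12(y-\tilde y)^2$ and its vector form give
$$\sum_h\pi_h\lambda_hy_h\langle h,\ell^n\rangle\ge\frac{S-rG}2,\qquad\langle H_x^{-1}\ell^1,\ell^n\rangle\ge\frac{\|\ell^1\|_*^2-G}2 .$$
Each of $x'$ and $x''$ has weight $1/4$ in the last round. By (12), the expected regret of the step against $x^*$ is at most
$$\mathbb E\Big[\langle g,x-x^*\rangle-\frac\zeta8\big(S+\|\ell^1\|_*^2-(r+1)G\big)\Big]\le\mathbb E\Big[\langle g,x-x^*\rangle-2\eta\|g\|_*^2+\frac{\zeta r}2G\Big].$$
The last term, $\frac{\zeta r}2\mathbb EG$, is exactly the expected increment of $Z$.

Sum over the steps taken and apply (3). Their expected regret is at most $2d\gamma/\eta+\mathbb EZ$, and $Z\le D/\eta+1$. Leftover rounds and the change of comparator cost at most $(r+1)m$. Since $(r+1)m+1\le1/\eta$ and $D\ge3d\gamma$, (T1) follows.

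### C.3 Proof of (T2)

There are at most $(2d)^r$ edges at $a$. By Lemma 1, those with $\pi_h\ge(2d)^{-3r}$ have $\lambda_h=O(r^2\log^2(2d))$. The others contribute at most $(2d)^{-2r}\cdot O(d)=O(1/d)$ to $\Lambda_i$. Since $\mathbb E|x_i-a_i|\le2x_i$,
$$\mathbb E\Lambda_i=O\big(r^2\log^2(2d)\,x_i+1/d\big).$$
Both $\sum_ix_io_i^2$ and $\frac1d\sum_io_i^2$ are at most
$$\|o\|_{\mathcal A}^2\le r\sum_{j<n}\|\ell^{j+1}-\ell^j\|_{\mathcal A}^2.$$
The expected increment of $Z$ in a step is therefore
$$\frac{\zeta r}2\,\mathbb EG=O\Big(\eta\,r^{10}\log^2(2d)\sum_{j<n}\|\ell^{j+1}-\ell^j\|_{\mathcal A}^2\Big).$$

The steps are disjoint, so the final counter has expectation $O(\eta\kappa V_{\mathcal A})$. It is nonnegative, and Markov's inequality bounds the halting probability by $O(\eta^2\kappa V_{\mathcal A}/D)$. This proves (T2) when $c_0$ is large. Lemma 3 now gives Theorem 4. ∎
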